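# Hierarchical neural networks with wide branching and fast decay are spin glasses with only three patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Hebbian network whose neurons are the leaves of a tree with branching number $b$ and whose couplings decay with exponent $\sigma$. In mean field, a network storing finitely many patterns is never a spin glass. We prove that the hierarchical network can be one. For any fixed number $p\ge3$ of random patterns, any $\sigma\in[3/4,1)$, $b$ large enough and low noise, the Edwards–Anderson parameter is positive and the susceptibility is infinite. Yet the Mattis magnetizations of all large communities vanish, so that in equilibrium there is neither serial nor parallel retrieval. The same holds for the hierarchical random-axis magnet at infinite anisotropy. The main tool is a bound on thermal fluctuations that holds, for large $b$, for every choice of patterns. For the binary tree we obtain only a partial result.

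## 1 Introduction

Mean-field theory separates neural networks from spin glasses by their load. With finitely many random patterns the Hopfield model is either a paramagnet or a memory, and a spin-glass phase appears only at extensive storage [3]. Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani [1, 2] placed the Hebbian rule on Dyson's hierarchy [4]. They argued that the network can then retrieve one pattern as a whole (serial processing), or different patterns in different communities (parallel processing). To stay away from the glassy regime, they work at low storage.

We ask whether this precaution is enough. Can a hierarchical network be a spin glass while storing a *fixed* number of patterns? We prove that it can, provided the couplings decay fast, the noise is low, and each community consists of sufficiently many subcommunities. The last condition is a real restriction, since [1] uses two subcommunities.

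The next subsections review related work and state the theorem. The proof is then split into three sections according to method: Dyson's argument, convexity in the fields acting on communities, and fluctuations of the patterns.

### 1.1 Glassy order with few patterns: earlier work

A Hebbian network with $p$ patterns is a ferromagnet of $p$-component spins $\xi_iS_i$, each confined to a quenched axis. It is therefore a random-anisotropy model [5] at infinite anisotropy. The Imry–Ma argument [6], made rigorous for random fields and bonds by Aizenman and Wehr [7], suggests that such disorder destroys the magnetization in low dimension. Bovier, Gayrard and Picco [8] found an effect of this kind in the one-dimensional Kac–Hopfield model.

What replaces the magnetized phase has long been debated [9]. Aharony and Pytte [10] predicted a phase with zero magnetization and infinite susceptibility, and Feldman [11] found quasi-long-range order by the functional renormalization group. Simulations on the cubic lattice at infinite anisotropy indicate an ordinary spin glass [12]. We know of no proof that a frozen, unmagnetized phase exists in a model of this type.

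Spin-glass order has recently been proved for Dyson and one-dimensional models with independent centered Gaussian bonds of variance $r^{-a}$ at distance $r$, $1<a<2$ [13, 14], and on a Migdal–Kadanoff lattice [15]. Those results rely on independent bonds. Our couplings have variance of order $r^{-4\sigma}$ with $4\sigma\ge3$, and the order comes from their Hebbian correlations.

### 1.2 The hierarchical network and its glassy phase

Let $\Lambda_n=\{1,\dots,N\}$ with $N=b^n$. A *community of level $k$* is an interval $\{(j-1)b^k+1,\dots,jb^k\}$. For $k\geq1$ it is the union of $b$ *children* of level $k-1$. Neuron $i$ has a state $S_i=\pm1$ and a vector of pattern entries $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ with $|\xi_i|=\sqrt p$. The Mattis magnetizations of a set $B$ form the vector
$$m_B=M_B/|B|,\qquad M_B=\sum_{i\in B}\xi_iS_i .$$
The Hamiltonian vanishes at level $0$. For $B$ of level $k\ge 1$ it is
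$$H_B=\sum_{C\text{ child of }B}H_C-\tfrac12\,b^{-2\sigma k}|M_B|^2,\qquad \tfrac12<\sigma<1 .$$
For $b=2$ this is the model of [1]. For $b=2^j$ it is that model with only every $j$-th level kept, which gives the same decay law up to bounded factors.

At noise level $1/\beta$ and stimulus $h\in\mathbb R^p$, let $\langle\cdot\rangle_{B,h}$ be the Gibbs average with weight $e^{-\beta H_B+h\cdot M_B}$. Let $F_B(h)$ be the logarithm of its partition function. We abbreviate $\langle\cdot\rangle_{n,h}=\langle\cdot\rangle_{\Lambda_n,h}$ and put
$$q_n(h)=\frac1N\sum_i\langle S_i\rangle_{n,h}^2 .$$
The Edwards–Anderson parameter is obtained by letting $n\to\infty$ and then $h\to0$.

Let $G$ be the group of signed permutations of the $p$ coordinates. We call the patterns *random* if the $\xi_i$ are i.i.d., with a $G$-invariant law whose support contains $\{\pm1\}^p$. This covers the unbiased binary patterns of [1] and uniformly distributed axes. We write $\mathbb E$ for the average over patterns.

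Finally, let $\gamma_p$ be the mean of $|u_1|$ for $u$ uniform on the unit sphere of $\mathbb R^p$. Thus $\gamma_1=1$ and $\gamma_3=1/2$.

**Theorem.** *For each $p$ there is a constant $c_p$ such that the following holds whenever $b^{1-\sigma}\ge c_p$ and $\beta\ge c_pb$.*

*(i) Freezing. For every choice of patterns and Lebesgue-almost every $h$,*
$$\liminf_{n\to\infty}q_n(h)\ge1-c_p\,b^{\sigma-1/2}\beta^{-1/2}\ge\tfrac12 .$$

*(ii) Infinite susceptibility. For every choice of patterns and every $n$,*
$$\langle|m_{\Lambda_n}|\rangle_{n,0}\ge\tfrac12N^{-\eta},\qquad \eta=\frac{\log(1/\gamma_p)}{\log b}<1-\sigma .$$
*In particular $N\langle|m_{\Lambda_n}|^2\rangle_{n,0}\to\infty$.*

*(iii) No retrieval. If moreover $p\ge3$, $\sigma\ge3/4$ and the patterns are random, then*
$$\lim_{k\to\infty,\ h\to0}\ \sup_{n\ge k}\ \mathbb E\langle|m_{\Lambda_k}|\rangle_{n,h}=0 .$$

In (iii), the case $n=k$ excludes serial retrieval, and the case $n>k$ excludes parallel retrieval by large communities. Together with (i), this is a spin-glass phase. At high noise, Dobrushin's criterion [16] gives a paramagnet with bounded susceptibility, so there is a phase transition.

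The hierarchical analogue of a short-range magnet in dimension $d$ has $b=L^d$ and $2\sigma=1+2/d$. The theorem therefore covers $d=3$ and $d=4$ for large $L$, a customary assumption in rigorous renormalization [17].

Throughout we use
$$\rho=b^{1-2\sigma},\quad \theta=b^{2-2\sigma},\quad \lambda_k=\beta b^{-2\sigma k},\quad \kappa_k=b^k\lambda_k=\beta\rho^k,\quad E_k=b^k\kappa_{k+1}=\beta\rho\,\theta^k .$$
Here $\kappa_k$ is the scale of the field produced at level $k$, and $E_k$ is the scale of the interaction of a level-$k$ community with its exterior.

## 2 Insights from Dyson's argument

### 2.1 One step of the hierarchy

The following lemma adapts Dyson's argument [4]. It holds for arbitrary vectors $\xi_i$ and every $b\geq2$.

**Lemma 1.** *Let $B$ have level $k\ge1$, let $\langle\cdot\rangle_\otimes$ be the product of the zero-stimulus measures of its children, and let $W=\max_{s\in\{\pm1\}^b}|\sum_Cs_CM_C|$. Then*
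$$\langle|M_B|\rangle_{B,0}\ge\langle W\rangle_\otimes-3\sqrt{b/\lambda_k}.$$

*Proof.* Write $\lambda=\lambda_k$ and define $R\ge0$ by $e^{\lambda R^2/2}=\langle e^{\lambda|M_B|^2/2}\rangle_\otimes$. The product measure is invariant under reversing any child. Hence, by Jensen's inequality,
$$e^{\lambda R^2/2}\ge2^{-b}\langle e^{\lambda W^2/2}\rangle_\otimes\ge2^{-b}e^{\lambda\langle W\rangle_\otimes^2/2},$$
so $R\ge\langle W\rangle_\otimes-\sqrt{2b/\lambda}$.

The Gibbs measure of $B$ has density $e^{\lambda(|M_B|^2-R^2)/2}$ with respect to the product measure. For $0\le t\le R$ it therefore gives probability at most $e^{-\lambda t^2/2}$ to $\{|M_B|\le R-t\}$. Integrating over $t$ gives $\langle|M_B|\rangle_{B,0}\ge R-\sqrt{\pi/(2\lambda)}$. ∎

For each unit vector $u$ we have $W\ge\sum_C|u\cdot M_C|$. Averaging over $u$ gives $W\ge\gamma_p\sum_C|M_C|$. After division by $b^k$, the error in Lemma 1 is $3\sqrt{b/\beta}\,\theta^{-k/2}$. If $\gamma_p\sqrt\theta\ge2$, iteration yields
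$$\langle|m_B|\rangle_{B,0}\ge\gamma_p^k\Big(\frac1{|B|}\sum_{i\in B}|\xi_i|-3\sqrt{b/\beta}\Big).\tag{1}$$

### 2.2 The Dyson network and a ferromagnetic probe

For $p=1$ and $\xi_i\equiv1$, (1) gives the usual ferromagnetic order. We shall need it for the special patterns
$$\zeta_i=(1,\dots,1,(-1)^i)\in\mathbb R^p,\qquad p\ge3.\tag{2}$$
Since $\zeta_i\cdot\zeta_j\ge p-2\ge1$, their couplings dominate those of the Dyson network. By Griffiths' inequality [18], the correlations $\langle S_iS_j\rangle$ of a ferromagnet increase with its couplings.

Let $s_C=|C|^{-1}\sum_{i\in C}S_i$. If $\theta\geq4$ and $\beta\geq9b$, we obtain $\langle s_C^2\rangle_{C,0}\ge1-6\sqrt{b/\beta}$ for every community $C$ carrying the patterns (2). By Markov's inequality and spin reversal, for $0<\delta<1$,
$$\langle\mathbf 1\{s_C\ge1-\delta\}\rangle_{C,0}\ge\tfrac14\qquad\text{if }\beta\ge144\,b/\delta^2.\tag{3}$$

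### 2.3 The Hopfield network

Part (ii) of the theorem follows from (1) once $c_p\ge\max(36,2/\gamma_p)$.

Inequality (1) also shows that three patterns are needed in (iii). With two binary patterns, the neurons with $\xi_i=\pm(1,1)$ decouple from the others. They form a one-pattern network with about half of its entries blank. By (1) with $p=1$, this network is magnetized at low noise.

On the binary tree, Lemma 1 gives the following partial result, which reaches past $\sigma=3/4$.

**Proposition 2.** *Let $b=2$, $p=3$, and let the $\xi_i$ be i.i.d. uniform on the sphere. Put $\omega=(8-2\sqrt2)/3$. If $\sigma<\log_2\omega=0.785\ldots$ and $\beta$ is large, then $\mathbb E\langle|M_{\Lambda_n}|\rangle_{n,0}\ge\omega^n$ for all $n$, and the averaged susceptibility diverges.*

*Proof.* Under $\mathbb E\langle\cdot\rangle_\otimes$, the two children have independent, rotation-invariant magnetizations. Let $R',R''$ be their norms. The absolute cosine $U$ of their angle is uniform on $[0,1]$ and independent of the norms. Moreover,
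$$W=\sqrt{R'^2+R''^2+2R'R''U}\ge\tfrac12(R'+R'')\sqrt{2+2U},$$
and $\sqrt{2+2U}$ has mean $\omega$. Thus $a_k=\mathbb E\langle|M_{\Lambda_k}|\rangle_{k,0}$ satisfies $a_k\ge\omega a_{k-1}-3\sqrt{2/\beta}\,2^{\sigma k}$, with $a_0=\sqrt3$. Iterate, and note that $\omega^2>2$. ∎

## 3 Insights from the fields acting on communities

This section proves a substitute for the infrared bound of [19] that needs no symmetry of the patterns.

### 3.1 Auxiliary fields

Take a finite network $\Lambda$ with stimulus $h$. We use the Hubbard–Stratonovich transformation at every level. For each community $D\subseteq\Lambda$ of level $k\ge1$, let $z_D$ be an independent standard Gaussian vector, and put
$$\phi_D=\lambda_kM_D+\sqrt{\lambda_k}\,z_D,\qquad h_D=h+\sum_{D'\supseteq D}\phi_{D'},\qquad x_D=h_D/\kappa_k .$$
Brackets now include the average over the $z_D$. If $D_i$ is the ancestor $i$ levels above $D$, then
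$$x_D=h/\kappa_k+\sum_{i\ge0}\rho^i\,m_{D_i}+\tilde z,\tag{4}$$
where $\tilde z$ is a centered Gaussian vector, independent of neurons and patterns, with variance at most $2/E_k$ per coordinate.

The joint law of $(S,\phi)$ has weight $\exp(h\cdot M_\Lambda+\sum_D\phi_D\cdot M_D)$ with respect to independent Gaussians $\phi_D$ of variance $\lambda_k$. Summing out the variables inside the children of a community $B$ of level $k\ge1$ gives two facts.

**(F1)** Given $h_B$, the neurons of a child $C$ have law $\langle\cdot\rangle_{C,h_B}$.

**(F2)** The density of $h_B$ is $e^{\ell(y)-F_\Lambda(h)}$, where
$$\ell(y)=\sum_{C}F_C(y)+V_B(y)-\frac{|y|^2}{2\lambda_k},$$
and $V_B$ is convex and does not depend on the patterns in $B$.

Indeed, $h_B$ differs from the field $y'$ of the parent by a Gaussian step, with $y'=h$ if $B=\Lambda$. So $e^{V_B(y)}$ is a positive mixture of the functions $e^{y\cdot y'/\lambda_k}$, with weights determined outside $B$.

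### 3.2 Propagation of thermal fluctuations

For a random vector $X$ and $t\ge1$, let $R_t(X)$ be the least radius of a closed ball having Gibbs probability at least $1-e^{-t}$. The patterns are held fixed in this definition.

The key observation is that the $b$ children share a single budget of curvature. The constant below therefore does not depend on $b$.

**Lemma 3.** *There is $K=K(p)\ge1$ such that, for all patterns, all $B$ of level $k+1$ and all $t\ge1$,*
$$\frac1b\sum_{C\text{ child of }B}R_t(m_C)\le K\Big(R_{t+1}(x_B)+\sqrt{t/E_k}\Big).$$
*If $k\ge1$, the same bound holds with $x_C$ in place of $m_C$.*

*Proof.* Put $\lambda=\lambda_{k+1}$ and $r=R_{t+1}(h_B)$, and let $\mathcal U$ be a ball realizing $r$. Set $s=4\sqrt p\,r+\sqrt{b\lambda t}$. With $\mathbf e_\mu$ the coordinate vectors, define
$$\Delta_C(y)=\sum_{\mu=1}^p\big[F_C(y+s\mathbf e_\mu)+F_C(y-s\mathbf e_\mu)-2F_C(y)\big]\ge0.\tag{5}$$

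By (F2) and Jensen's inequality, $\langle\ell(h_B+u)-\ell(h_B)\rangle\le0$ for every $u$. Sum this over $u=\pm s\mathbf e_\mu$ and use the convexity of $V_B$. This gives $\sum_C\langle\Delta_C(h_B)\rangle\le ps^2/\lambda$. Since $\mathcal U$ has probability at least $1/2$, some $a\in\mathcal U$ satisfies
$$\sum_C\Delta_C(a)\le2ps^2/\lambda.\tag{6}$$

The function $\Phi_C(u)=F_C(a+u)-F_C(a)-u\cdot\nabla F_C(a)$ is convex and nonnegative. Its values at the points $\pm s\mathbf e_\mu$ add up to $\Delta_C(a)$. Hence $\Phi_C\le\Delta_C(a)$ on the $\ell^1$-ball of radius $s$.

For $y\in\mathcal U$ we have $|y-a|_1\le2\sqrt p\,r\le s/2$. So, for $u=\pm\frac s2\mathbf e_\mu$,
$$\log\big\langle e^{u\cdot(M_C-\nabla F_C(a))}\big\rangle_{C,y}=\Phi_C(y-a+u)-\Phi_C(y-a)\le\Delta_C(a).$$
Put $t'=t+\log(8p)$. By (F1) and Chernoff's bound, given any $h_B\in\mathcal U$,
$$|M_C-\nabla F_C(a)|\le r_C:=2\sqrt p\,\big(\Delta_C(a)+t'\big)/s\tag{7}$$
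except with probability $2pe^{-t'}=e^{-t}/4$. Thus $R_t(m_C)\le r_C/b^k$. By (6) and the choice of $s$,
$$\frac1b\sum_Cr_C\le\frac{4p^{3/2}s}{b\lambda}+\frac{2\sqrt p\,t'}{s}\le K'(p)\Big(\frac r{b\lambda}+\sqrt{\frac t{b\lambda}}\Big).$$
Dividing by $b^k$ proves the first claim.

For the second, write $x_C=\rho x_B+m_C+z_C/\sqrt{\beta\theta^k}$. We have $|z_C|\le\sqrt{2pt'}$ except with probability $e^{-t}/4$. The three exceptional probabilities add up to less than $e^{-t}$. Therefore
$$R_t(x_C)\le R_{t+1}(x_B)+r_C/b^k+\sqrt{2pt'/E_k},$$
and averaging over $C$ finishes the proof. ∎

**Proposition 4.** *Suppose $\sqrt\theta\ge4K$, and let the pattern sequence have any law, possibly deterministic. For almost every $h$, all $k\ge0$ and all $t\ge1$,*
$$\limsup_{n\to\infty}\ b^{k-n}\sum_{B\subseteq\Lambda_n\text{ of level }k}\mathbb E\,R_t(m_B)\le2K\sqrt{t/E_k}.$$
*For $k\ge1$ the same holds for $x_B$.*

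*Proof.* Iterating Lemma 3 bounds the average by
$$\sum_{i\ge0}K^{i+1}\sqrt{\frac{t+i}{E_{k+i}}}+K^{n}\,\mathbb E R_{t+n}(x_{\Lambda_n}).$$
The series is at most $K\sqrt{t/E_k}\sum_i(1+i)4^{-i}\le2K\sqrt{t/E_k}$.

For the last term, let $\Delta_n(h)$ be (5) for the whole network, with $s=b^{-n/2}$. The function $F_{\Lambda_n}$ is convex and $\sqrt p\,b^n$-Lipschitz. Each second difference in (5) therefore has integral at most $2\sqrt p\,b^ns^2=2\sqrt p$ along a line in its own direction. So $\Delta_n$ has bounded integral over any fixed cube, uniformly in $n$ and the patterns. It follows that $\sum_nn^{-2}\,\mathbb E\Delta_n(h)<\infty$ for almost every $h$.

The Chernoff bound (7), applied to $\Lambda_n$ with $y=a=h$, gives
$$R_t(x_{\Lambda_n})\le2\sqrt p\,(\Delta_n(h)+t')\,b^{-n/2}+\sqrt{2pt'/E_n}.$$
Since $b>\theta$, we get $\mathbb ER_{t+n}(x_{\Lambda_n})=O(n^2\theta^{-n/2})=o(K^{-n})$. ∎

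### 3.3 Freezing

Let $\pi_i$ be the smaller of the Gibbs probabilities of $S_i=1$ and $S_i=-1$. If $\pi_i>e^{-t}$, then $R_t(\xi_iS_i)\ge\sqrt p\ge1$. By Proposition 4 with $k=0$, the limiting fraction of such neurons is at most $2K\sqrt{\max(t,1)/E_0}$, for every $t>0$. Also,
$$1-\langle S_i\rangle^2\le4\pi_i=4\int_0^\infty\mathbf 1\{\pi_i>e^{-t}\}\,e^{-t}\,dt .$$
Hence $\limsup_n(1-q_n(h))\le12K/\sqrt{E_0}$. The hypotheses of the theorem give $E_0=\beta\rho\ge c_p^3$. This proves (i) once $c_p\ge12K$.

## 4 Insights from the fluctuations of the patterns

From now on the patterns are random, $p\ge3$ and $\sigma\ge3/4$.

The Imry–Ma heuristic compares $E_k\lesssim b^{k/2}$ with fluctuations of order $b^{k/2}$ between competing states. One must show that these fluctuations do not cancel, as they do for two binary patterns. We first show that retrieval would force an exact cancellation for *every* arrangement of the patterns in a community. We then exhibit a rare arrangement for which the cancellation fails.

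### 4.1 A would-be retrieval state

Removing the levels above $l$ changes $b^{-k}F_{\Lambda_k}$ by at most $\frac p2\sum_{i>l}\kappa_i$. By the law of large numbers, $b^{-k}F_{\Lambda_k}(h)$ therefore converges in $L^1$ to a deterministic convex function $f(h)$. Let $m_*$ be a point of maximal norm in the subdifferential $\partial f(0)$, and put $w=|m_*|\le\sqrt p$.

**Lemma 5.** *For each $\varepsilon>0$ there is $\tau>0$ such that, for a level-$k$ community $B$ with random patterns,*
$$\mathbb E\sup_{|y|\le\tau}\langle\mathbf 1\{|m_B|>w+\varepsilon\}\rangle_{B,y}\longrightarrow0\qquad(k\to\infty).$$
*Consequently, in any network containing $B$, the averaged probability of $\{|m_B|>w+\varepsilon\}$ tends to zero as $k\to\infty$ and $h\to0$. This is uniform in the size of the network and in the patterns outside $B$.*

*Proof.* Choose finitely many unit vectors $u$ such that $|m|>w+\varepsilon$ implies $u\cdot m>w+\varepsilon/2$ for one of them. The directional derivatives of $f$ at $0$ are at most $w$. So we can fix $s>0$ with $f(su)-f(0)\le s(w+\varepsilon/4)$ for all these $u$.

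For $|y|\le\tau:=s\varepsilon/(16\sqrt p)$, the Lipschitz bound on $F_B$ gives
$$\log\langle e^{su\cdot M_B}\rangle_{B,y}\le F_B(su)-F_B(0)+b^ks\varepsilon/8 .$$
Chernoff's bound proves the first claim. The second follows from (F1): by (4), the field of the parent has norm at most $\tau$ with probability tending to one, uniformly. ∎

Part (iii) is thus reduced to proving $w=0$. **Suppose that $w>0$.**

Choose $h_j\to0$ with $h_j/|h_j|\to m_*/w$, such that $f$ is differentiable at $h_j$ and Proposition 4 applies there. Any limit point $m$ of $\nabla f(h_j)$ lies in $\partial f(0)$. Monotonicity of the subdifferential gives $m\cdot m_*\ge w^2$. Hence $\nabla f(h_j)\to m_*$.

Now choose $n_j\ge j$ so large that, writing $\langle\cdot\rangle=\langle\cdot\rangle_{n_j,h_j}$, we have $\mathbb E\langle m_{\Lambda_{n_j}}\rangle\to m_*$ and
$$\mathbb ER_t(x_{\Lambda_k})\le3K\sqrt{t/E_k}\qquad\text{for all integers }1\le k,t\le j.\tag{8}$$
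Here we used that all communities of a given level are equivalent in law.

Below, $o(1)$ and "with high probability" (whp) refer to the limit $j\to\infty$ followed by $k\to\infty$. Since $\mathbb E\langle m_{\Lambda_k}\rangle=\mathbb E\langle m_{\Lambda_{n_j}}\rangle$, Lemma 5 gives
$$\mathbb E\langle|m_{\Lambda_k}-m_*|^2\rangle=\mathbb E\langle|m_{\Lambda_k}|^2\rangle-w^2+o(1)=o(1).$$
By (4), the field $x:=x_{\Lambda_{k+1}}$ then satisfies
$$\mathbb E\langle|x-x_*|^2\rangle=o(1),\qquad x_*=m_*/(1-\rho).\tag{9}$$

### 4.2 An exact cancellation

This step follows Aizenman and Wehr [7]. For an arrangement $\zeta$ of pattern vectors on $\Lambda_k$, let $\Psi_{k,j}(\zeta)$ be the change in $\mathbb EF_{\Lambda_{n_j}}(h_j)$ when the patterns on $\Lambda_k$ are set equal to $\zeta$.

These functions have mean zero under the pattern law. They are Lipschitz uniformly in $j$, because $\sum_i\kappa_i<\infty$. Passing to a subsequence in $j$, we may assume that they converge uniformly, for each $k$, to a continuous function $\Psi_k$.

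**Lemma 6.** *For every $k$, every $g\in G$ and every $\zeta$ in the support of the pattern law, $\Psi_k(g\zeta)=\Psi_k(\zeta)$.*

*Proof.* Let $\Gamma_k(\zeta)=\Psi_k(\zeta)-\Psi_k(g\zeta)$. Applying $g$ on $\Lambda_k$ leaves $H_{\Lambda_k}$ unchanged. It changes the level-$i$ term of the exponent by at most $2pb^k\kappa_i$ for $i>k$, and the stimulus term vanishes as $j\to\infty$. Since $\sigma\ge3/4$,
$$|\Gamma_k|\le2pE_k/(1-\rho)\le L\,b^{k/2},$$
with $L$ independent of $k$.

The $G$-invariance of the law and the symmetry of the tree give $\mathbb E\Gamma_k=0$, and also
$$\mathbb E[\Gamma_n\mid\xi_C]=\Gamma_k(\xi_C)$$
for every level-$k$ community $C\subseteq\Lambda_n$. Put $\Sigma_k=b^{-k}\,\mathbb E\Gamma_k^2\le L^2$. By orthogonality,
$$b^{-n}\,\mathbb E\Big(\Gamma_n-\sum_C\Gamma_k(\xi_C)\Big)^2=\Sigma_n-\Sigma_k .$$
So $\Sigma_k$ increases to a finite limit $\Sigma$.

Let $n\to\infty$ and apply the central limit theorem to the i.i.d. sum. For a standard Gaussian $Z$, we obtain
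$$\mathbb E\big(\sqrt{\Sigma_k}\,|Z|-L\big)_+^2\le\Sigma-\Sigma_k .$$
Letting $k\to\infty$ forces $\Sigma=0$. Thus every $\Gamma_k$ vanishes almost surely, and by continuity on the whole support. ∎

### 4.3 Response of the probe

From here on, $c$ denotes constants depending only on $p$. A small $\delta=\delta(p)\in(0,1)$ will be fixed at the end. Since $\rho\le b^{-1/2}$, we can take $c_p$ so large that
$$\rho\le\min\Big(\frac14,\frac\delta{6\sqrt p}\Big),\qquad\theta\ge\max(4,\delta^{-3}),\qquad b\ge\frac{64\sqrt p}\delta,\qquad\beta\ge\frac{144\,b}{\delta^2}.\tag{10}$$

The probe will occupy a fraction $\alpha=\nu b^{-d}$ of $\Lambda_k$, with integers $d\ge1$ and $1\le\nu\le b$. If $8w\ge\delta$, take $d=1$ and $\nu=b$, so that $\alpha=1$. Otherwise, take $d$ with $b^{-d}\le8w/\delta<b^{1-d}$, and round $8w/\delta$ up to a multiple of $b^{-d}$. In both cases,
$$w/\sqrt p\le\alpha\le16w/\delta,\qquad\text{and}\quad w\le\delta\alpha/8\ \text{ unless }\alpha=1.\tag{11}$$

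Let $A$ be the union of the first $\nu$ communities of level $l=k-d$. Let $\zeta$ be given by (2) on $A$, and by fresh random patterns on $\Lambda_k\setminus A$. Write $F_\zeta$ for $F_{\Lambda_k}$ with these patterns, and define
$$\psi_\zeta(y)=\big[F_\zeta(\kappa_{k+1}y)-F_\zeta(0)\big]/E_k .$$
Its gradient is the mean of $m_{\Lambda_k}$ under the stimulus $\kappa_{k+1}y$. Define $\psi_\xi$ in the same way from the original patterns on $\Lambda_k$. Let $v=(1,\dots,1,0)$.

**Lemma 7.** *With probability tending to one as $k\to\infty$, the function $\psi_\xi$ is $2w$-Lipschitz on the ball $|y|\le3w$, and on this ball*
$$\big|\psi_\zeta(y)-\alpha|v\cdot y|\big|\le c\,\delta\alpha w .$$

*Proof.* The first claim follows from Lemma 5. For the second, consider the isolated network $\Lambda_k$ with patterns $\zeta$ and stimulus $\kappa_{k+1}y$. All estimates below are uniform in $|y|\le3w$, on a set of patterns whose probability tends to one.

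The set $\Lambda_k\setminus A$ consists of at most $db$ communities with random patterns, each of level at least $l$. By Lemma 5, (F1) and (11), with Gibbs probability tending to one,
$$|M_{\Lambda_i\setminus A}|\le\delta\alpha b^i/4\qquad(l<i\le k).\tag{12}$$
When $\alpha=1$ the left side is zero.

Condition on a configuration outside $A$ that satisfies (12). The law on $A$ is the product of the $\nu$ zero-stimulus measures, tilted by $\exp(\frac12J|M_A|^2+Y\cdot M_A)$, where
$$J=\sum_{i=l+1}^k\lambda_i,\qquad Y=\kappa_{k+1}y+\sum_{i=l+1}^k\lambda_iM_{\Lambda_i\setminus A}.$$
By (10)–(12),
$$|Y|\le\alpha\kappa_{l+1}\big(3\sqrt p\,\rho+\delta/3\big)\le\delta J|A|,$$
so $|Y\cdot M_A|\le\delta\sqrt p\,J|A|^2$.

By (3), the product measure gives probability at least $4^{-b}$ to $\{|m_A|^2\ge p-1-2p\delta\}$. The tilted probability of $\{|m_A|^2\le p-1-8p\delta\}$ is therefore at most $4^be^{-\delta J|A|^2}$, which tends to zero.

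Write $m_A=(s,\dots,s,s')$. Splitting $A$ into even and odd sites shows that $|s|+|s'|\le1+1/|A|$. Hence
$$|m_A|^2\le(p-1)|s|+|s'|\le p-1-(p-2)(1-|s|)+1/|A| .$$
As $p\ge3$, the vector $m_A$ is within $c\delta$ of $\pm v$ with Gibbs probability tending to one. By (12), $m_{\Lambda_k}$ is then within $c\delta\alpha$ of $\pm\alpha v$.

Integrating the gradient of $\psi_\zeta$ from $0$ to $y$ gives the upper bound. The lower bound follows from spin reversal and Jensen's inequality at zero stimulus:
$$e^{E_k\psi_\zeta(y)}=\langle\cosh(E_k\,y\cdot m_{\Lambda_k})\rangle_{\zeta,0}\ge\tfrac12\exp\big(E_k\langle|y\cdot m_{\Lambda_k}|\rangle_{\zeta,0}\big).\qquad∎$$

### 4.4 Failure of serial and parallel retrieval

We now insert the probe in the large network with orientation $g\in G$. Put
$$\varphi_g=\psi_{g\zeta}-\psi_\xi,\qquad T_g=E_k^{-1}\,\mathbb E\log\big\langle e^{E_k\varphi_g(x)}\big\rangle,\qquad x=x_{\Lambda_{k+1}} .$$
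By (F2) and the identity $F_{g\zeta}(0)=F_\zeta(0)$,
$$E_kT_g=\mathbb E\Psi_{k,j}(g\zeta)-\mathbb EF_\zeta(0)+\mathbb EF_\xi(0).$$
Lemma 6 shows that **$\lim_jT_g$ does not depend on $g$**. We evaluate $T_g$ in a second way.

Let $\langle\cdot\rangle'$ denote the network with $g\zeta$ in place of $\xi$ on $\Lambda_k$. By (F2), its law of $x$ is the original law tilted by $e^{E_k\varphi_g}$. Jensen's inequality, applied in each direction, gives
$$\mathbb E\langle\varphi_g(x)\rangle\le T_g\le\mathbb E\langle\varphi_g(x)\rangle'.\tag{13}$$

Note that $\psi_{g\zeta}(y)=\psi_\zeta(g^{-1}y)$ and $|x_*|\le4w/3$. By Lemma 7 and (11), whp,
$$|\varphi_g(y)-\varphi_g(x_*)|\le c\,\alpha\big(|y-x_*|+\delta w\big)\qquad(|y|\le3w).\tag{14}$$
In particular, the oscillation of $\varphi_g$ on this ball is at most $c_1\alpha w$, with $c_1=c_1(p)$.

It remains to show that the probe cannot drag the field $x$ away from $x_*$. This takes two steps.

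*An a priori bound.* For each fixed $i\ge0$, the set $\Lambda_{k+1+i}\setminus A$ is a union of boundedly many large communities with random patterns. By Lemma 5, (10) and (11), whp under $\mathbb E\langle\cdot\rangle'$,
$$|m_{\Lambda_{k+1+i}}|\le\tfrac54w+\sqrt p\,\alpha/b\le\tfrac32w .$$
Use this in (4) for finitely many $i$, and bound the remaining terms by $\rho^i\sqrt p$. We obtain $|x|\le3w$ whp under $\mathbb E\langle\cdot\rangle'$.

*Rigidity.* Let $t=\lceil2c_1\alpha wE_k\rceil$, and let $\mathcal U$ be a ball realizing $R=R_t(x)$ in the original network. By (9), whp over the patterns, the ball $|y-x_*|\le\delta w$ has Gibbs probability at least $3/4$. It then meets $\mathcal U$. Moreover, on $\{|x|\le3w\}$, the density of the tilted law with respect to the original one is at most $2e^{t/2}$. Consequently,
$$\langle\mathbf 1\{x\notin\mathcal U,\ |x|\le3w\}\rangle'\le2e^{-t/2}=o(1).$$
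Thus $|x-x_*|\le2R+\delta w$ whp under $\mathbb E\langle\cdot\rangle'$. By (8), (10) and (11), for large $k$,
$$\mathbb ER\le3K\sqrt{t/E_{k+1}}\le c\sqrt{\alpha w/\theta}\le c\,\delta w .$$

The exceptional events contribute $o(1)$ to (13). Indeed, $|\varphi_g(y)|\le2\sqrt p\,|y|$, and by (4) the field $x$ has bounded second moment under both laws. Combining (9), (13), (14) and Lemma 7, we find
$$\big|T_g-\alpha|gv\cdot x_*|+\mathbb E\psi_\xi(x_*)\big|\le c\,\delta\alpha w+o(1).$$
Since $\lim_jT_g$ is independent of $g$, it follows that
$$\max_{g\in G}|gv\cdot m_*|-\min_{g\in G}|gv\cdot m_*|\le c\,\delta w.\tag{15}$$

The vectors $gv$ are all those with one entry $0$ and the others $\pm1$. Let $a_1\ge\dots\ge a_p$ be the absolute values of the coordinates of $m_*$.

- Placing the zero at $a_p$ and matching signs shows that the maximum in (15) is at least $a_1+a_2$.
- Placing the zero at $a_1$ and alternating signs shows that the minimum is at most $a_2$.

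The left side of (15) is therefore at least $a_1\ge w/\sqrt p$. For $\delta<1/(c\sqrt p)$ this is a contradiction. Hence $w=0$, and Lemma 5 proves (iii). ∎

## 5 Conclusions and outlooks

Low storage does not by itself protect a hierarchical network from glassy behavior. For large branching number, $3/4\le\sigma<1$ and low noise, three random patterns produce frozen neurons whose overlap with every pattern vanishes on large scales. The overlap vanishes no faster than a small power of the size, so the susceptibility is infinite, as Aharony and Pytte proposed for random-anisotropy magnets.

The results concern equilibrium and do not exclude long-lived retrieval from a prepared initial state. We have not proved a power-law upper bound on the overlap, and we have not counted the pure states.

The main case left open is the binary tree of [1]. Our proof loses a factor depending on $p$ at each level, and compensates for it with the gain $b^{1-\sigma}$. For $b=2$ this is insufficient. Proposition 2 shows only that, for three isotropic patterns, the infinite susceptibility persists beyond $\sigma=3/4$.
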